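# Quickest Change Detection with Order-Preserving Leave-one-out Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-one-out (LOO) CuSum test scores each observation in a window with a density estimated from the other observations. This paper asks which estimators allow its false alarms to be controlled. An estimator is called order-preserving if a new observation never lowers the unnormalized estimate. For all such estimators, linear or not, a sharp inequality is proved for the total mass of the LOO likelihood, with equality for histograms. It yields explicit thresholds, and it shows that every L¹-consistent order-preserving estimator gives a first-order optimal test once its influence is trimmed. Accuracy and stability cannot replace order preservation: an estimator is constructed that violates it by a superpolynomially small amount, and whose delay exceeds the optimum by an unbounded factor for every choice of thresholds meeting the false alarm constraint.

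## I. Introduction

In quickest change detection (QCD), a data stream switches from a density $p_0$ to a density $p_1$ at an unknown time, and an alarm should follow soon afterwards but rarely before. The CuSum test is optimal when both densities are known [3], [4]. We take $p_0$ to be known and estimate $p_1$ from the stream.

One approach scores each observation with an estimate built from earlier observations. The likelihood ratio is then a supermartingale before the change, so false alarms are controlled for any estimator. First-order optimal tests of this kind are given in [2, Sec. IV] and, with a smaller remainder, in [5]. General i.i.d. models are treated in [6].

Another approach, due to Liang and Veeravalli [1], scores each observation with an estimate built from all the others in its window. Each LOO likelihood ratio has mean at most one before the change, and the false alarm proof in [1] relies on this. However, the ratios are dependent. When $p_0>0$, the mean of their product is

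$$
Z_n=\int\prod_{i=1}^n\widehat p(x_i\mid x_{-i})\,dx_1\cdots dx_n ,
$$

the total mass of the cross-validated likelihood [7], which need not be close to one. The closest work to ours is the journal version [2]. There a polynomial bound on the expected maximal product is assumed [2, eq. (27)], examined by simulation, and attributed heuristically to fast convergence of the estimator. *Neither paper identifies a property of the estimator that controls this mass.*

General results on LOO statistics do not supply one. For algorithms with uniform stability $\gamma$, the sharp bounds [8], [9] allow the average score to deviate by order $n\gamma$ at probability level $e^{-cn}$. This is the level that matters in QCD, and $n\gamma$ diverges even for histograms with a growing number of cells. The LOO bets of [10], [11] are exactly valid, but they are combined by addition rather than multiplication.

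This paper makes three contributions.

1. We prove a sharp bound on the generating function of the LOO mass of any order-preserving estimator. If one observation changes the unnormalized estimate by at most a fixed function of integral $B$, it gives $Z_n\le 11\sqrt n\,(1+\sqrt{n/B})^B$. No linearity, smoothness or entropy condition is used.
2. We deduce explicit thresholds and first-order optimality. With a trimming step, $L^1$ consistency suffices, with no convergence rate and no bound on the influence.
3. We construct a stable, almost order-preserving estimator that meets the convergence conditions of [1], and for which no thresholds give a delay of the optimal order. In particular, the false alarm lemma and the optimality theorem of [1] need an additional hypothesis.

Section II proves the mass inequality, and Section III applies it to QCD. Section IV gives the counterexample, and Section V concludes.

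## II. Order-Preserving Density Estimators

Let $\mathcal X\subset\mathbb R^d$ be a Borel set with a $\sigma$-finite measure $\mu$. A sample $S$ is a finite multiset in $\mathcal X$. We write $S+y$ and $S-J$ for adding a point and deleting a subsample. A *rule* with prior mass $a\ge0$ is a measurable function $\lambda(x\mid S)\in[0,\infty)$, defined for samples of all sizes, such that

$$
\int\lambda(x\mid S)\,d\mu(x)=a+|S|. \tag{1}
$$

Its density estimate is $\widehat p(x\mid S)=\lambda(x\mid S)/(a+|S|)$. The rule is *order-preserving* if

$$
\lambda(x\mid S+y)\ge\lambda(x\mid S)\qquad\text{for all }x,y,S. \tag{2}
$$

Thus each observation adds a nonnegative bump of unit mass, whose shape may depend on the rest of the sample. Up to null sets, (2) is equivalent to $\|\lambda(\cdot\mid S+y)-\lambda(\cdot\mid S)\|_1\le1$, as in the Crandall–Tartar lemma [12].

Let $\Delta:\mathcal X\to[0,\infty)$ satisfy $B:=\int\Delta\,d\mu\in(0,\infty)$. We call $\Delta$ an *envelope* of the rule, and say that the rule has *influence* $B$, if $|\lambda(x\mid S+y)-\lambda(x\mid S)|\le\Delta(x)$ for all $x,y,S$. To cover rules without an envelope, define the *trimmed rule*

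$$
\lambda^\Delta(x\mid S):=\min_{J\subset S}\big\{\lambda(x\mid S-J)+|J|\,\Delta(x)\big\}. \tag{3}
$$

This is the usual Lipschitz regularization by infimal convolution, restricted to deletions.

**Lemma II.1.** *If $\lambda$ is order-preserving, then $\lambda^\Delta\le\lambda$ and*

$$
0\le\lambda^\Delta(x\mid S+y)-\lambda^\Delta(x\mid S)\le\Delta(x).
$$

*If $\Delta$ is an envelope of $\lambda$, then $\lambda^\Delta=\lambda$.*

*Proof.* Taking $J=\emptyset$ gives $\lambda^\Delta\le\lambda$. Adding $y$ to a minimizer for $S$ gives the upper bound on the increment. For the lower bound, take a minimizer $J$ for $S+y$. If $y\in J$, use $J-y$ for $S$. Otherwise use $J$ and (2). Finally, an envelope makes every term in (3) at least $\lambda(x\mid S)$. ∎

The quantities to be bounded are

$$
M_n:=\int\prod_{i=1}^n\lambda^\Delta(x_i\mid x_{-i})\,d\mu^n,\qquad Z_n:=\frac{M_n}{(a+n-1)^n}\quad(n\ge2),
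$$

with $M_0=1$. When $\Delta$ is an envelope, $Z_n$ is the LOO mass of Section I.

We will read $M_n$ as an expected count of subsets of a Poisson process, using the standard embedding of an intensity as the region under its graph [13]. Give $\mathcal Y=\mathcal X\times(0,\infty)$ the measure $\mathrm{vol}=\mu\otimes\mathrm{Leb}$, and let $\Pi$ be a Poisson process on $\mathcal Y$ with intensity $\rho\cdot\mathrm{vol}$, where $0<\rho<1$. When a finite subset of $\mathcal Y$ is used as a sample, we mean the multiset of its first coordinates.

Two standard facts are needed [14, Chs. 4 and 19]. The Mecke equation states that, for $F\ge0$,

$$
\mathbb E\sum_{T\subset\Pi,\ |T|=n}F(T,\Pi)=\frac{\rho^n}{n!}\int\mathbb E\,F(T,\Pi+T)\,d\mathrm{vol}^n(T). \tag{4}
$$

If $\Pi$ is restricted to a set $W$ of finite volume and $F$ is bounded, then

$$
\frac{d}{d\rho}\mathbb E\,F(\Pi)=\int_W\mathbb E\,[F(\Pi+z)-F(\Pi)]\,d\mathrm{vol}(z). \tag{5}
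$$

**Lemma II.2.** *Let $h(x\mid N)\ge0$ be measurable and satisfy*

$$
0\le h(x\mid N+y)-h(x\mid N)\le\Delta(x),\qquad\int h(x\mid N)\,d\mu(x)\le|N|. \tag{6}
$$

*With probability at least $\big((1-\rho)e^\rho\big)^B$, there is no nonempty finite $N\subset\Pi$ such that $u\le h(x\mid N-z)$ for every $z=(x,u)\in N$.*

*Proof.* It suffices to treat $\Pi$ restricted to a set $W$ of finite volume, because the corresponding events decrease to the stated one as $W\uparrow\mathcal Y$.

For an integer $s\ge0$, call $N$ *$s$-supported* if

$$
u\le h(x\mid N-z)+s\Delta(x)\qquad\text{for every }z=(x,u)\in N.
$$

Since $h$ is increasing, unions of $s$-supported sets are $s$-supported. Hence $\Pi$ has a largest $s$-supported subset $C_s(\Pi)$, which increases with $s$. Define

$$
A=\{C_0(\Pi)=\emptyset\},\qquad V=\{z\in W:C_0(\Pi+z)\ne\emptyset\},
$$

$$
q=\mathbb P(A),\qquad v=\mathbb E[\mathbf 1_A\,\mathrm{vol}(V)],\qquad e_s=\mathbb E[\mathbf 1_A|C_s(\Pi)|].
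$$

The event $A$ is preserved by deleting points, so (5) gives $dq/d\rho=-v$.

To bound $v$, let

$$
G_s=\{(x,u):u\le h(x\mid C_{s+1}(\Pi))+s\Delta(x)\}.
$$

These sets increase with $s$, and $\mathrm{vol}(G_s)\le|C_{s+1}(\Pi)|+sB$ by (6). Deleting one point from an $s$-supported set leaves an $(s+1)$-supported set. Hence $C_s(\Pi+z)\setminus\{z\}\subset C_{s+1}(\Pi)$, and so

$$
z\in C_s(\Pi+z)\ \Longrightarrow\ z\in G_s. \tag{7}
$$

On $A$, every $z\in V$ belongs to $C_0(\Pi+z)$. Therefore $V\subset G_0\subset G_s$ on $A$.

Now $C_0(\Pi+z)$ is empty exactly when $A$ holds and $z\notin V$. By (4) with $n=1$, and by (7),

$$
\begin{aligned}
e_s&=\rho\,\mathbb E\Big[\mathbf 1_A\int_{W\setminus V}\mathbf 1\{z\in C_s(\Pi+z)\}\,d\mathrm{vol}(z)\Big]\\
&\le\rho\,\mathbb E\big[\mathbf 1_A\big(\mathrm{vol}(G_s)-\mathrm{vol}(V)\big)\big]\\
&\le\rho\,(e_{s+1}+sBq-v).
\end{aligned}
$$

Multiply by $\rho^s$ and sum over $s\ge0$. The series converge because $e_s\le\mathrm{vol}(W)$. The terms involving $e_s$ cancel because $e_0=0$. What remains is

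$$
0\le\frac{Bq\rho}{(1-\rho)^2}-\frac v{1-\rho}.
$$

Thus $d(\log q)/d\rho\ge-B\rho/(1-\rho)$. Since $q\to1$ as $\rho\to0$, integration gives $\log q\ge B(\rho+\log(1-\rho))$. ∎

**Theorem II.3.** *For every order-preserving rule, every $\Delta$ as above, and every $0<\rho<1$,*

$$
\sum_{n\ge0}M_n\frac{(\rho e^{-\rho})^n}{n!}\le e^{a\rho}\left(\frac{e^{-\rho}}{1-\rho}\right)^B. \tag{8}
$$

*Equality holds for the histogram with $B$ cells and prior mass $a/B$ in each cell. Moreover, for all $n\ge2$ and $a\ge0$,*

$$
Z_n\le11\sqrt n\,\Big(1+\sqrt{n/B}\Big)^B. \tag{9}
$$

*Proof.* Call a finite $T\subset\mathcal Y$ *supported* if $u\le\lambda^\Delta(x\mid T-z)$ for every $z=(x,u)\in T$. Integrating out the second coordinates shows that the supported $n$-tuples have volume $M_n$.

Call a supported $T\subset\Pi$ *maximal* if no finite supported subset of $\Pi$ strictly contains it. By Lemma II.1, the union of two supported sets is supported. As in Tarski's fixed point theorem, it follows that $\Pi$ has at most one maximal set.

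Fix a supported set $T$ of size $n$. We bound from below the probability that $T$ is maximal in $\Pi+T$. The region $\Gamma=\{(x,u):u\le\lambda(x\mid T)\}$ has volume $a+n$, so $\Pi$ avoids it with probability $e^{-\rho(a+n)}$. Shift the points outside $\Gamma$ by $(x,u)\mapsto(x,u-\lambda(x\mid T))$. They form a Poisson process $\Pi'$ with the law of $\Pi$, independent of $\Pi\cap\Gamma$. Put

$$
h(x\mid N)=\big(\lambda^\Delta(x\mid T+N)-\lambda(x\mid T)\big)^+ .
$$

Its increments lie in $[0,\Delta]$ by Lemma II.1. By (2) it is at most $\lambda(x\mid T+N)-\lambda(x\mid T)$, which has integral $|N|$. Hence (6) holds.

Suppose that $\Pi$ avoids $\Gamma$ and $T$ is not maximal. Then $T+N$ is supported for some nonempty finite $N\subset\Pi$, and the shifted copy of $N$ is a subset of $\Pi'$ of the kind excluded in Lemma II.2. Therefore

$$
\mathbb P\{T\text{ is maximal in }\Pi+T\}\ge e^{-\rho(a+n)}\big((1-\rho)e^\rho\big)^B .
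$$

Counting maximal sets with (4) gives

$$
1\ge\sum_{n\ge0}\frac{\rho^n}{n!}\,M_n\,e^{-\rho(a+n)}\big((1-\rho)e^\rho\big)^B,
$$

which is (8).

For the histogram with cells $\mathcal X_1,\dots,\mathcal X_B$, we have $\lambda(x\mid S)=(a/B+|S\cap\mathcal X_c|)/\mu(\mathcal X_c)$ and $\Delta(x)=1/\mu(\mathcal X_c)$ on $\mathcal X_c$. Thus

$$
\frac{M_n}{n!}=\sum_{n_1+\dots+n_B=n}\ \prod_{c=1}^B\frac{(a/B+n_c-1)^{n_c}}{n_c!}. \tag{10}
$$

Equality in (8) follows from the Lagrange inversion identity $\sum_{j\ge0}(\gamma+j)^j(\rho e^{-\rho})^j/j!=e^{\gamma\rho}/(1-\rho)$, with $\gamma=a/B-1$.

For (9), set $\delta=\sqrt{B/n}$, $t=1/(1+\delta)$ and $\rho=tn/(n+a)\le t$, and keep only the $n$th term of (8). The function $e^{-\rho}/(1-\rho)$ is increasing, $n!\le e\sqrt n\,(n/e)^n$, and $(1-1/(n+a))^{-n}\le4$. Hence

$$
Z_n\le4e\sqrt n\,\exp\big\{n(t-1-\log t)-B(t+\log(1-t))\big\}.
$$

The exponent equals $n(\log(1+\delta)-\delta)+B\log(1+1/\delta)$. Its first term is nonpositive, and $4e<11$. ∎

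*Remark.* For $a=B$, (10) shows that $M_n/n^n$ is the multinomial Shtarkov sum. Its logarithm is $\frac{B-1}2\log(n/B)+O(B)$ when $B=o(n)$ [15], and $Z_n\ge e^{-B}M_n/n^n$. So, as $B\to\infty$ with $B=o(n)$, the largest possible $\log Z_n$ is asymptotic to $\frac B2\log(n/B)$, and (9) has the correct leading constant. This growth also shows that, for $p_0>0$, the polynomial condition [2, eq. (27)] fails for such histograms.

The last factor in (8) is the reciprocal Carleman–Fredholm determinant of $\mathrm{Id}-\rho P$, for a projection $P$ of rank $B$. Such determinants also occur in anticipating Girsanov identities [16].

Three kinds of order-preserving rules are the following.

* **Kernel estimators.** If $\lambda(x\mid S)=\sum_{y\in S}K(x,y)$, where each $K(\cdot,y)$ is a density, then $\lambda^\Delta(x\mid S)=\sum_{y\in S}\min\{K(x,y),\Delta(x)\}$. Without trimming, a symmetric convolution kernel on $\mathbb R^d$ has infinite LOO mass, by translation invariance.

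* **The Grenander estimator** of a decreasing density on $(0,\infty)$. Here
$$
\lambda(x\mid S)=\inf_{0\le v<x}\ \sup_{w\ge x}\frac{|S\cap(v,w]|}{w-v},
$$
which increases with $S$. For fixed $v$, it is best to delete the points immediately to the right of $v$. Hence
$$
\lambda^\Delta(x\mid S)=\min_{j\ge0}\Big\{j\Delta(x)+\inf_{0\le v<x}\ \sup_{w\ge x}\frac{(|S\cap(v,w]|-j)^+}{w-v}\Big\}.
$$

* **Nonlinear post-processing.** An order-preserving rule may be followed by any map that preserves order, nonnegativity and integrals. On a bounded domain, examples are isotonic regression, monotone rearrangement and total variation denoising. These maps commute with adding constants, so they also preserve constant envelopes.

## III. QCD with Order-Preserving Estimators

The observations $X_1,X_2,\dots$ are independent, with $\mu$-density $p_0$ before an unknown time $\nu$ and $p_1$ from then on. Their law is $\mathbb P_\nu$, and $\mathbb P_\infty$ is the law with no change. We assume that the Kullback–Leibler divergence $I:=D(p_1\|p_0)$ lies in $(0,\infty)$.

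### A. Classical Results

For a stopping time $\tau$, let

$$
\mathrm{WADD}(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu\big[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}\big].
$$

Put $\mathcal C_\alpha=\{\tau:\mathbb E_\infty\tau\ge1/\alpha\}$ and $L=|\log\alpha|$. Lorden [3] proved that

$$
\inf_{\tau\in\mathcal C_\alpha}\mathrm{WADD}(\tau)\sim L/I\qquad(\alpha\to0), \tag{11}
$$

where the infimum includes tests that know $p_1$.

### B. LOO-CuSum and Trimmed LOO-CuSum Tests

For each window length $n\ge2$, choose a rule $\lambda_n$ with prior mass $a_n$ and estimate $\widehat p_n$. Its tuning may depend on $n$. Condition (2) is understood with that tuning held fixed, for samples of all sizes.

Writing $X_{-i}$ for the other observations in the window, define

$$
\Lambda_{t,n}=\sum_{i=t-n+1}^t\log\frac{\widehat p_n(X_i\mid X_{-i})}{p_0(X_i)},\qquad
\widehat\tau=\inf\{t:\Lambda_{t,n}\ge b_n\text{ for some }2\le n\le t\}. \tag{12}
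$$

The test of [1] takes $b_n$ constant up to a window limit and infinite beyond it.

For $1\le B\le n$, let $f_{n,B}=\lambda_n^{Bp_0}+Bp_0$. This is the trimming, at $\Delta=Bp_0$, of the rule $\lambda_n+Bp_0$, whose prior mass is $a_n+B$. Set

$$
\Lambda^B_{t,n}=\sum_{i=t-n+1}^t\log\frac{f_{n,B}(X_i\mid X_{-i})}{(a_n+B+n-1)\,p_0(X_i)},
$$

$$
c(n,B)=B\log\big(1+\sqrt{n/B}\big)+4\log n+4.
$$

The *trimmed LOO-CuSum test* is

$$
\widetilde\tau=\inf\big\{t:\Lambda^B_{t,n}\ge L+c(n,B)\text{ for some integers }2\le n\le t,\ 1\le B\le n\big\}. \tag{13}
$$

Lemma III.1 treats the false alarms of these tests, and Lemma III.2 treats their delays. Theorem III.3 then follows from (11).

**Lemma III.1.** *Let every $\lambda_n$ be order-preserving. Then $\widetilde\tau\in\mathcal C_\alpha$ for every $\alpha\in(0,1)$. If $\lambda_n$ has influence $B_n$ and $b_n\ge L+c(n,B_n)$ for all $n$, then also $\widehat\tau\in\mathcal C_\alpha$.*

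*Proof.* By (9), $\mathbb E_\infty\exp(\Lambda^B_{t,n})\le11\sqrt n\,(1+\sqrt{n/B})^B$. Markov's inequality gives

$$
\mathbb P_\infty\{\Lambda^B_{t,n}\ge L+c(n,B)\}\le\tfrac14\,\alpha\,n^{-7/2}.
$$

The sum over $B\le n$ and $n\ge2$ is less than $\alpha/2$. Hence $\mathbb P_\infty\{\widetilde\tau\le t\}\le t\alpha/2$, and

$$
\mathbb E_\infty\widetilde\tau\ge\int_0^{2/\alpha}(1-t\alpha/2)\,dt=1/\alpha .
$$

The same argument applies to $\widehat\tau$, since trimming at an envelope leaves $\lambda_n$ unchanged. ∎

For the delay we use one of two consistency conditions, as $n\to\infty$:

$$
\mathbb E_1\,D\big(p_1\,\|\,\widehat p_n(\cdot\mid X_1,\dots,X_{n-1})\big)\to0, \tag{14}
$$

$$
\mathbb E_1\big\|n^{-1}\lambda_n(\cdot\mid X_1,\dots,X_{\lfloor\theta n\rfloor})-\theta p_1\big\|_1\to0\quad\text{for every }\theta\in(0,1). \tag{15}
$$

**Lemma III.2.** *As $\alpha\to0$:*

*(a) If (14) holds, $B_n=o(n)$ and $b_n=L+c(n,B_n)$, then $\mathrm{WADD}(\widehat\tau)\le(1+o(1))L/I$.*

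*(b) If every $\lambda_n$ is order-preserving and (15) holds, then $\mathrm{WADD}(\widetilde\tau)\le(1+o(1))L/I$.*

*Proof.* We use the block argument of [1]. If a post-change window of length $n$ triggers an alarm with probability $\pi$, then disjoint windows starting at $\nu$ show that $\mathrm{WADD}\le n/\pi$.

Below, $S$ is a sample of size $n-1$ from $p_1$, $X\sim p_1$ is independent of $S$, and $r=p_1(X)/p_0(X)$.

(a) Let $Y=\log(p_1(X)/\widehat p_n(X\mid S))$. The inequality $\log s\le s-1$ and Pinsker's inequality give

$$
\mathbb E\,Y^-\le\mathbb E\int(\widehat p_n-p_1)^+\,d\mu\le\sqrt{\mathbb EY/2}. \tag{16}
$$

So (14) implies $\mathbb E|Y|\to0$. The law of large numbers for the true log-likelihood ratios now gives $\Lambda_{n,n}/n\to I$ in $\mathbb P_1$-probability. Since $c(n,B_n)=o(n)$, the choice $n=\lceil(1+\epsilon)L/I\rceil$ gives $\pi\to1$ for every $\epsilon>0$.

(b) Fix an integer $k\ge1$, and put $B=\lceil n/k\rceil$ and $\Delta=Bp_0$. We first show that trimming costs little:

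$$
\mathbb P\{\lambda_n^\Delta(X\mid S)<\theta^2np_1(X)\}\to0\qquad\text{for every }\theta\in(0,1). \tag{17}
$$

Fix $H<\infty$, and let $F$ be the intersection of this event with $\{r\le H\}$. On $F$, a minimizer $J$ in (3) satisfies

$$
|J|\le kH,\qquad\lambda_n(X\mid S-J)<\theta^2np_1(X).
$$

Let $S'$ be a uniformly random subsample of $S$ of size $\lfloor\theta n\rfloor$. Given $(X,S)$ in $F$, it misses $J$ with probability at least $((1-\theta)/2)^{kH}$ for large $n$. When it does, (2) gives $\lambda_n(X\mid S')\le\lambda_n(X\mid S-J)$. Therefore

$$
\Big(\frac{1-\theta}2\Big)^{kH}\mathbb P(F)
\le\mathbb P\{\lambda_n(X\mid S')<\theta^2np_1(X)\}
\le\frac{\mathbb E\|n^{-1}\lambda_n(\cdot\mid S')-\theta p_1\|_1}{\theta(1-\theta)} .
$$

The right side tends to zero by (15). Letting $H\to\infty$ proves (17).

By (1) and (15), $a_n=o(n)$. Put

$$
R_n=\frac{f_{n,B}(X\mid S)}{(a_n+B+n-1)\,p_0(X)},\qquad U_n=\Big(\log\frac{kr}{(k+1)R_n}\Big)^+ .
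$$

By (17), $U_n\to0$ in probability. Since $f_{n,B}\ge Bp_0$, we have $R_n\ge1/(k+2)$ for large $n$. Thus $U_n\le(\log((k+2)r))^+$, which is integrable because $I<\infty$. Hence $\mathbb EU_n\to0$. The law of large numbers and Markov's inequality give, under $\mathbb P_1$,

$$
\frac{\Lambda^B_{n,n}-c(n,B)}n\ge I_k-o_P(1),\qquad
I_k:=I-\log\Big(1+\frac1k\Big)-\frac{\log(1+\sqrt k)}k .
$$

For large $k$ we have $I_k>0$, and $n=\lceil(1+\epsilon)L/I_k\rceil$ gives $\pi\to1$. The test does not depend on $k$ or $\epsilon$, so we may let $k\to\infty$ and $\epsilon\to0$. ∎

**Theorem III.3.** *Let every $\lambda_n$ be order-preserving.*

*(a) If $\lambda_n$ has influence $B_n=o(n)$, then the LOO-CuSum test with $b_n=L+c(n,B_n)$ lies in $\mathcal C_\alpha$, and $\mathrm{WADD}(\widehat\tau)\sim L/I$ for every $p_1$ satisfying (14).*

*(b) With no assumption on the influence, the trimmed test lies in $\mathcal C_\alpha$, and $\mathrm{WADD}(\widetilde\tau)\sim L/I$ for every $p_1$ satisfying (15).*

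*Proof.* Lemmas III.1 and III.2 give the constraint and the upper bounds. The lower bound is (11). ∎

*Remark.* Part (a) also holds in the window-limited form of [1]. Take window limit $m$ and the single threshold $b=L+\max_{n\le m}c(n,B_n)$. The maximum is $o(m)$, so $b\sim L$ if $m/L\to\infty$ slowly enough, and both proofs apply unchanged.

The Grenander estimator is $L^1$-consistent for every decreasing density. Kernel estimators with $h_n\to0$ and $nh_n^d\to\infty$ are $L^1$-consistent for every Lebesgue density [17]. Part (b) therefore applies in both cases, with no condition on smoothness or tails beyond $I<\infty$.

## IV. A Counterexample Without Order Preservation

Order preservation says that the increments of a rule have $L^1$ norm one. We now show that a superpolynomially small excess can destroy Theorem III.3(a). The construction uses a code to let each observation be guessed from the others, an idea from guessing games on networks [18].

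Let $\mathcal X=[0,1)$ with Lebesgue measure, and let $p_0=1$.

**Theorem IV.1.** *There are rules $\lambda_n$ with the following properties.*

1. *The rule $\lambda_n$ has influence $3\lceil n^{1/3}\rceil$, and its increments have $L^1$ norm at most $1+3\exp(-n^{1/5})$.*
2. *For every Lipschitz density $p_1$ bounded away from zero, the loss in (14) is $O(n^{-2/3})$, and*
$$
\mathbb E_1\Big(\sum_{i=1}^n\log\frac{p_1(X_i)}{\widehat p_n(X_i\mid X_{-i})}\Big)^2=O(n^{7/4}).
$$
3. *For every bounded $p_1$ and all thresholds $b_n=b_n(\alpha)$ with $\widehat\tau\in\mathcal C_\alpha$, we have $\mathrm{WADD}(\widehat\tau)/L\to\infty$ as $\alpha\to0$.*

*Proof.* Put $B=\lceil n^{1/3}\rceil$, $\ell=\lceil n^{3/4}\rceil$ and $\eta=\exp(-n^{1/5})$. Let $Q$ be the least prime exceeding $nB\ell/\eta$, so that $\ell\log Q=O(n^{19/20})$. Quantize by $\kappa(x)=\lfloor Qx\rfloor\in\mathbb F_Q$.

Group the $n$-element multisets in $\mathbb F_Q$ by their first $\ell$ power sums. Let $\mathcal W$ be the most probable group under uniform sampling. Then

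$$
\mathbb P_\infty\{\kappa(X_1,\dots,X_n)\in\mathcal W\}\ge Q^{-\ell}. \tag{18}
$$

Let $\mathrm{dist}$ be the $L^1$ distance between multiplicity vectors. Distinct members of $\mathcal W$ are more than $2\ell$ apart. Otherwise, removing their common elements would leave two disjoint multisets of the same size $j$, with $1\le j\le\ell<Q$, having the same first $j$ power sums. Newton's identities would make these multisets equal.

With the convention that an empty maximum is zero, define

$$
g(x\mid S)=B\max_{w\in\mathcal W:\ \kappa(x)\in w}\big(\ell-\mathrm{dist}(\kappa(S+x),w)\big)^+ .
$$

Adding a point to $S$ changes $g$ by at most $B$. If $g(x\mid S)>0$, then $\kappa(x)$ belongs to a member of $\mathcal W$ within distance $\ell$ of $\kappa(S)$, and there is at most one such member. So $g(\cdot\mid S)$ is supported on a set of measure at most $n/Q$, and its integral is at most $\eta$.

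Divide $[0,1)$ into $B$ equal cells, and let $N(x\mid S)$ count the points of $S$ in the cell of $x$. The rule is

$$
\lambda_n(x\mid S)=B\big(1+N(x\mid S)\big)+g(x\mid S)-\int_0^1g(y\mid S)\,dy .
$$

It is positive and has prior mass $B$. Its increments are bounded by $2B+\eta$ pointwise and by $1+3\eta$ in $L^1$. This proves property 1.

For property 2, first omit the terms involving $g$. Replacing $p_1$ by its cell averages costs $O(B^{-2})$ in divergence. A cell of probability $\pi_c$ has a count $N_c$ with $\mathbb E(1+N_c)^{-1}\le1/(n\pi_c)$. By Jensen's inequality, estimating the cell probabilities therefore costs at most $\log((n-1+B)/n)$.

Restoring the omitted terms multiplies the estimate by at least $1-\eta$. Hence the variable $Y$ of (16) has $\mathbb EY=O(n^{-2/3})$ and $\mathbb E|Y|=O(n^{-1/3})$. Also $|Y|=O(\log n)$ uniformly, so $\mathbb EY^2=O(n^{-1/3}\log n)$. The Cauchy–Schwarz inequality completes the proof of property 2.

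For property 3, let $p_1\le H$ with $H\ge2$, and put $\xi_n=\mathbb P_\infty\{\Lambda_{n,n}\ge b_n\}$. Disjoint windows give $\mathbb E_\infty\widehat\tau\le n/\xi_n$, so the false alarm constraint forces

$$
\xi_n\le n\alpha. \tag{19}
$$

Fix $C<\infty$, let $\epsilon=1/(2\log H)$, and consider window lengths $n\le CL$.

* *Case 1: $n\le\epsilon L$.* By (19), $\mathbb P_1\{\Lambda_{n,n}\ge b_n\}\le H^n\xi_n\le n\sqrt\alpha$.

* *Case 2: $\epsilon L<n\le CL$.* On the event in (18), $g(X_i\mid X_{-i})=B\ell$ for all $i$, so $\Lambda_{n,n}\ge n\log(B\ell/(2n))$. This event has probability at least $e^{-o(L)}$, which exceeds $n\alpha$ for small $\alpha$. Hence (19) forces $b_n>n\log(B\ell/(2n))$.

  An alarm from this window then requires $\lambda_n(X_i\mid X_{-i})>B\ell/2$ for some $i$. So either $g(X_i\mid X_{-i})>0$ or $N(X_i\mid X_{-i})>\ell/2-1$. Under $\mathbb P_1$, the first event has probability at most $Hn/Q\le H\eta$. Given $X_i$, the count is binomial with mean at most $Hn^{2/3}=o(\ell)$, so the second event has probability at most $e^{-\ell/3}\le\eta$ for large $n$. Thus
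$$
\mathbb P_1\{\Lambda_{n,n}\ge b_n\}\le(H+1)\,n\exp\big(-(\epsilon L)^{1/5}\big).
$$

At most $(CL)^2$ windows end by time $CL$. A union bound gives $\mathbb P_1\{\widehat\tau\le CL\}\to0$. Since $\mathrm{WADD}(\widehat\tau)\ge\mathbb E_1\widehat\tau$ and $C$ is arbitrary, property 3 follows. ∎

Property 2 gives the convergence conditions of [1] with $\beta_1=2/3$ and $\beta_2=7/4$. With the threshold and window prescribed there, the proof of Lemma III.2(a) gives a delay of $O(L)$. By property 3, that test violates the false alarm constraint for small $\alpha$, and no other threshold or window restores optimality.

## V. Conclusion

We showed that order preservation controls the total mass of the LOO likelihood, with the histogram as the exact extremal case of (8). This gives explicit thresholds and first-order optimal detection for a class of nonlinear estimators, whereas convergence and stability alone do not. The condition is sufficient and is not claimed to be necessary for every estimator. Estimators that move mass in response to new data, such as mixture or log-concave maximum likelihood, need other arguments.

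## References

[1] Y. Liang and V. V. Veeravalli, "Quickest change detection with leave-one-out density estimation," *Proc. IEEE ICASSP*, 2023; arXiv:2211.00223.

[2] Y. Liang and V. V. Veeravalli, "Quickest change detection with post-change density estimation," arXiv:2311.15128.

[3] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[4] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[5] T. Halme, H. V. Poor, and V. Koivunen, "Sequential change detection using mixtures of predictive distributions," arXiv:2606.05072.

[6] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752.

[7] R. P. W. Duin, "On the choice of smoothing parameters for Parzen estimators of probability density functions," *IEEE Trans. Comput.*, vol. C-25, 1976.

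[8] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," arXiv:2608.09870.

[9] P. Dewasurendra, "The sharp tail of uniform stability," arXiv:2608.24098.

[10] Y. Zhu and J. C. Duchi, "Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality," arXiv:2609.05360.

[11] F. Orabona, "Leave-one-out testing by betting," arXiv:2612.40567.

[12] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.

[13] P. Brémaud and L. Massoulié, "Stability of nonlinear Hawkes processes," *Ann. Probab.*, vol. 24, 1996.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[15] W. Szpankowski and M. J. Weinberger, "Minimax pointwise redundancy for memoryless models over large alphabets," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

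[16] N. Privault, "Girsanov identities for Poisson measures under quasi-nilpotent transformations," *Ann. Probab.*, vol. 40, 2012.

[17] L. Devroye, *A Course in Density Estimation*. Birkhäuser, 1987.

[18] M. Gadouleau, A. Richard, and S. Riis, "Fixed points of Boolean networks, guessing graphs, and coding theory," *SIAM J. Discrete Math.*, vol. 29, 2015.
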